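# APPROXIMABILITY OF THE DIRECTED STEINER CYCLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum Steiner cycle problem on directed graphs when the number of terminals is a part of the input. With arbitrary costs, the problem is known to admit no polynomial approximation ratio unless $P=NP$. We show that this hardness disappears if vertices may be visited a constant number of times. For arbitrary non-negative costs, we find in deterministic polynomial time a closed walk through all terminals that costs at most 2300 times as much as an optimal Steiner cycle and visits each vertex at most 2260 times. More generally, we obtain a bicriteria approximation with constant factors for the bounded-degree asymmetric subset TSP. As a consequence, for every $\beta\ge1$, the directed Steiner cycle problem with the $\beta$-relaxed triangle inequality is approximable with ratio $2300\,\beta^{13}$, independently of the number of terminals. By a known lower bound, the ratio must grow at least linearly in $\beta$ unless $P=NP$.

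**Keywords:** Approximation, asymmetric TSP, Steiner cycle, relaxed triangle inequality, degree bounds

**Mathematics Subject Classification 2000:** 68W25, 68Q25, 90C27

## 1 INTRODUCTION

Most approximation algorithms for the *traveling salesman problem* (TSP) construct a cheap closed walk and then skip repeated vertices. The triangle inequality makes the skipping free, and it also makes optional vertices useless. Without it, an optional vertex can be a valuable connection that is available only once. This situation is captured by the *minimum Steiner cycle problem* (SCP) of Steinová [17]. In a complete graph with edge costs, one looks for a cheapest simple cycle containing a given set of terminals.

Steinová proved that directed SCP has no polynomial approximation ratio unless $P=NP$, even with four terminals. She then considered the *$\beta$-relaxed triangle inequality* $c(u,v)\le\beta(c(u,w)+c(w,v))$, and derived the ratio $\beta^2+\beta$ for undirected graphs from the algorithm of Andreae [3]. The directed problem under this inequality, denoted by directed $\Delta_\beta$SCP, was left open. So was its special case in which all vertices are terminals.

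Much is known about the neighboring cases. Undirected TSP with the relaxed inequality has ratio $4\beta$, and ratio $1+\varepsilon\beta$ is NP-hard for some $\varepsilon>0$ [5]; see [14] for recent work. Undirected SCP with a fixed number of terminals is solvable in polynomial time by the disjoint paths algorithm of Zhao and Xiao [20]. For directed graphs and $\beta=1$, the first constant ratio is due to Svensson, Tarnawski and Végh [18], and it has been improved several times [19, 9].

For $\beta>1$, a cheap closed walk is not enough, since the price of a shortcut grows with the number of skipped vertices. One needs a walk that also visits each vertex only a few times. In undirected graphs, this *bounded-degree subset TSP* has good bicriteria approximations [7, 13]. In directed graphs, Christalla and Traub [6] control the number of visits to designated depots.

The closest earlier result concerns the case where all vertices are terminals. There, a cheap walk with few visits can be obtained from a thin spanning tree [4, 2]. The recent construction of strong thin trees [15] therefore implies a ratio $\beta^{O(1)}$, with an unspecified exponent, in this case. The argument does not cover non-terminal vertices. After they are eliminated, an edge stands for a path, and thinness does not limit how many of the selected paths share an inner vertex.

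In this paper, we treat an arbitrary set of terminals. Our main result (Theorem 1) applies to directed graphs with arbitrary non-negative costs and a bound $b_v\ge1$ on the number of visits to each vertex $v$. If some closed walk through all terminals respects the bounds, we find one that costs at most 2300 times the optimum and visits each $v$ at most $32b_v+2228$ times. From this we derive a $2300\,\beta^{13}$-approximation for directed $\Delta_\beta$SCP (Theorem 2). To our knowledge, these are the first guarantees for either problem that do not depend on the size of the instance. We have not optimized the constants, and the best exponent of $\beta$ remains open.

The proof uses neither thin trees nor an existing algorithm for asymmetric TSP. We decompose the graph into nested strongly connected sets and give each set containing a terminal a distribution over paths that leave it. These distributions decay geometrically with the depth. A rounding procedure then reduces the number of distributions meeting at a vertex from $\ell^2$ to $\ell$ in each stage, with summable errors.

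Several tools are taken from earlier work. The path separators come from directed depth-first search [1]. The rounding is an iterative relaxation in the spirit of [16, 12]. We handle costs with the laminar duals, backbones and two-layer graphs of [18, 19], and we bound the dual by relaxing the primal, similarly to [6]. The final shortcutting follows An, Kleinberg and Shmoys [2].

Section 2 introduces the notation. Section 3 contains the rounding procedure, and Section 4 uses it to connect terminals to a set of roots. The approximation algorithms are given in Section 5, and Section 6 lists the remaining questions.

## 2 PRELIMINARIES

All graphs are directed and may have parallel edges. All input numbers are rational, and all algorithms are deterministic. The sets of edges leaving and entering a vertex set $S$ are denoted by $\delta^+(S)$ and $\delta^-(S)$. We call a vertex set strongly connected if the subgraph it induces is. A family of sets is *laminar* if any two members are nested or disjoint. An *out-forest* is a disjoint union of rooted trees directed away from their roots, and an *in-forest* is its reverse.

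A *flow* is a non-negative vector $f$ on the edges. Its *load* at $v$ is $f(v)=f(\delta^+(v))$, and its cost is $c(f)=\sum_e c(e)f(e)$. We identify a walk with the flow that counts its edges. A *circulation* is a flow with $f(\delta^+(v))=f(\delta^-(v))$ at every vertex. Its *components* are the connected components of its support, including isolated vertices. Each component is strongly connected. If the circulation is integral, each component is traversed by a closed walk.

**Definition 1.** An instance of the *bounded-degree asymmetric subset TSP* consists of a graph $G=(V,E)$, costs $c\ge0$, a set $K$ of at least two terminals, and positive integers $b_v$ for $v\in V$. The goal is to find a cheapest closed walk that contains $K$ and has load at most $b_v$ at each vertex $v$.

For a complete graph and $b\equiv1$, this is directed SCP. Fix a terminal $r$, and call $S\subseteq V\setminus\{r\}$ a *terminal cut* if it contains a terminal. The following linear program is a relaxation of the problem:

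$$
\begin{aligned}
\text{minimize } c(x)\text{ over all circulations }x\text{ with}\quad &x(v)\le b_v &&\text{for }v\in V,\\
&x(\delta^+(S))+x(\delta^-(S))\ge2&&\text{for terminal cuts }S.
\end{aligned}
$$

We write $\mathrm{LP}(b)$ for the program and for its value. An optimal solution, and an optimal dual solution of polynomial size, can be found in polynomial time [8]. We also use the following form of uncrossing.

**Lemma 1** ([11, 10])**.** Given a list of terminal cuts with non-negative weights, one can compute in polynomial time a laminar family of terminal cuts with non-negative weights of the same sum, such that for every edge the total weight of the cuts it crosses does not increase.

## 3 ROUNDING FANS OF PATHS

In this section, $G$ is a graph with non-negative edge costs and $T$ is an out-forest in $G$.

**Definition 2.** A *fan* $j$ with source $s_j$ is a list of paths with positive masses that sum to 1. Each path consists of a path of $T$ starting in $s_j$, called its *stem*, followed by one more edge of $G$. The stem may be a single vertex. We denote by $\mu_j(v)$ the total mass of the paths of $j$ whose stem contains $v$.

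A collection of fans is *decaying* if, for every vertex $v$, the numbers $\mu_j(v)$ in non-increasing order are bounded by $3(2/3)^d$ for $d=0,1,2,\dots$

Note that $\mu_j$ does not increase as we descend from $s_j$ in $T$. For a decaying collection, we have $\sum_j\mu_j(v)\le9$.

**Lemma 2.** Let a circulation $\varphi$ be given as the sum of a flow $f$ and the paths of a decaying collection of fans, weighted by their masses. Let $\kappa_v\ge f(v)$ be integers. Then one can find in polynomial time an integral circulation $z$ such that

1. $z$ contains a path of every fan, and $c(z)\le2c(\varphi)$;
2. $z(v)\le2\kappa_v+533$ for every vertex $v$;
3. $z(v)\le2\kappa_v+1$ if $v$ lies on no stem.

The rest of the section proves this lemma.

### 3.1 The Stages

We maintain a flow $f$ and masses $u(p)$ such that $f+\sum_pu(p)\,p$ is a circulation of cost at most $c(\varphi)$. Let $u_j(v)$ be the current mass of the paths of $j$ whose stem contains $v$. The symbol $\mu_j(v)$ always refers to the initial masses.

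To *release* mass from a path means to move it into $f$. This does not change the circulation. We may split a path into copies that share its mass, and we discard paths of mass zero.

Let $\ell_0=512$ and $\ell_{i+1}=\ell_i^2$. Let $t$ be the least index such that $\ell_t$ is at least the number of fans. We run one stage for each $\ell=\ell_{t-1},\dots,\ell_0$. At the start of stage $\ell$, the following hold:

- (I1) every vertex lies on stems of at most $\ell^2$ fans;
- (I2) $u_j(v)\le\mu_j(v)+3\ell^{-10}$ for all $j$ and $v$.

Both are clear for the first stage. They imply $\sum_ju_j(v)\le10$. The parameters of stage $\ell$ are

$$\sigma=\ell^{-5},\qquad \eta=\ell^{-7},\qquad h=\ell/4,\qquad g=2h+6,\qquad \theta=3(2/3)^h .$$

A fan $j$ is *heavy* at $v$ if $\mu_j(v)>\theta$, and *light* otherwise. At most $h$ fans are heavy at $v$. The values $\mu_j(v)$ of the light fans sum to at most $(h+3)\theta$. For $\ell=512$, this number is below $2^{-66}$, whereas $\eta/2=2^{-64}$. The inequality $(h+3)\theta\le\eta/2$ persists for larger $\ell$. Together with (I1) and (I2), it gives

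$$\sum_{j\text{ light at }v}u_j(v)\le \eta/2+3\ell^{-8}\le\eta. \tag{1}$$

*Blocks.* From each fan, release less than $\sigma$ so that its mass becomes a multiple of $\sigma$. Sort its paths by the last vertex of the stem, in a fixed preorder of $T$. Cut this list into consecutive *blocks* of mass exactly $\sigma$, and split the paths so that each has mass at most $\eta$.

The paths of $j$ whose stem contains a given vertex $v$ are consecutive in the list. Hence they meet at most $u_j(v)/\sigma+2$ blocks, and they fill all but at most two of these blocks.

*The linear program.* We build a network with nodes $v^-,v^+$ for each vertex $v$ and one node for each block. Its edges are as follows:

- an edge $v^-\to v^+$ of capacity $\eta\lceil f(v)/\eta\rceil$ for each vertex $v$;
- an edge $v^+\to w^-$ of unbounded capacity and cost $c(e)$ for each edge $e=(v,w)$ of $G$;
- an edge from $s_j^-$ to each block of $j$, whose flow must equal $\sigma$;
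- for each path $p$ ending in $w$, an edge from its block to $w^-$, of capacity $\eta$ and cost $c(p)$.

Circulations in the network describe new choices of $f$ and $u$ that preserve the mass of each block. All bounds are multiples of $\eta$.

For each vertex $v$, we add a *side constraint*. It says that the paths whose stem contains $v$ and whose fan is light at $v$ have total mass at most $\eta$. By (1), the current solution is feasible. The objective is to minimize the cost.

*Iteration.* A path is *open* as long as its mass has not been fixed. We repeat the following round until all open paths are marked as *spent*.

1. Compute an optimal extreme point. Fix the mass of every open path whose mass is $0$ or $\eta$.
2. In each block with at most $g$ open paths, mark these paths as spent and remove them from all side constraints. They remain in the network.
3. Delete every side constraint that contains at most $g$ open paths.

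The previous solution always stays feasible, so the cost does not increase. At the end of the stage, we release all spent paths.

### 3.2 Termination of a Stage

**Lemma 3.** If some open path is not spent, the next round fixes a path, marks a new path as spent, or deletes a side constraint.

*Proof.* Suppose that the round does none of these. Call a path *live* if it is open and not spent, and let $N>0$ be the number of live paths. Their masses lie strictly between $0$ and $\eta$. Every remaining side constraint contains more than $g$ live paths, and so does every block that contains one. Thus the number $a$ of blocks with live paths is at most $N/g$.

Consider the network edges whose flow is not a multiple of $\eta$. They are strictly within their bounds. By flow conservation, no node meets exactly one of them. The real cycle space of the graph they form has dimension at least

$$1+\tfrac12\sum(\deg-2)\ \ge\ 1+N/2-a, \tag{2}$$

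where the sum is over the nodes of this graph, and the inequality counts only the $a$ block nodes.

Call $v$ *tight* if its side constraint is still present and holds with equality. Let $F(v)$ be the set of live paths in this constraint. Since $F(v)$ has positive mass, the constraint contains no path fixed at $\eta$. Hence $F(v)$ has mass exactly $\eta$. We bound the number of different sets $F(v)$.

Arrange the tight vertices in a forest, in which the parent of a vertex is its nearest tight proper ancestor in $T$. No stem contains two leaves of this forest. The sets $F(v)$ of the leaves are therefore disjoint, and there are at most $N/g$ leaves. Partition the forest into downward chains, one ending in each leaf.

Let $v_1,\dots,v_k$ be a chain, and suppose that $F(v_{i+1})\ne F(v_i)$. Both sets have the same mass, so there is a path $p\in F(v_{i+1})\setminus F(v_i)$. We charge this change to the fan $j$ of $p$. The fan is light at $v_{i+1}$. Moreover, either $s_j$ is a proper descendant of $v_i$, or $j$ is heavy at $v_i$. Neither alternative can occur further down the chain, so $j$ is charged at most once in it. There are two cases.

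- If $s_j$ is $v_1$ or an ancestor of $v_1$, then $j$ is heavy at $v_i$, and hence at $v_1$. At most $h$ such fans exist for each chain.
- Otherwise, $s_j$ lies on the path of $T$ from $v_1$ to $v_k$. The first tight vertex on the way up from $s_j$, possibly $s_j$ itself, then belongs to this chain. So $j$ is charged in this way in at most one chain. At most $a$ fans have live paths, which bounds the total number of these charges by $a$.

Consequently, the number of different sets $F(v)$ is at most

$$(h+1)N/g+a\ \le\ (h+3)N/g-a\ =\ N/2-a .$$

By (2), some non-zero vector of the cycle space preserves all tight side constraints. A small multiple of it can be both added to and subtracted from our solution. This is impossible at an extreme point. □

Since $\ell$ is smaller than the number of fans, a stage involves polynomially many paths. By Lemma 3, it takes polynomial time.

### 3.3 Completing the Proof of Lemma 2

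When a side constraint is deleted, it contains at most $g$ open paths and at most one path fixed at $\eta$. After the stage, a vertex therefore lies on stems of at most $h$ heavy and $g+1$ light fans. This is at most $3h+7\le\ell$ fans.

Block masses are preserved until the final release, so $u_j(v)$ grows by at most $2\sigma$. As $3\ell^{-10}+2\ell^{-5}\le3\ell^{-5}$, both invariants hold for the next stage.

Each block releases at most $g\eta\le\ell^{-6}$ through its spent paths. Thus a fan loses mass at most $\sigma+g\eta/\sigma\le2/\ell$ in the stage. The load $f(v)$ grows through the initial release, the rounding of the capacity, and the spent paths. The total growth is at most

$$\ell^2\sigma+\eta+g\eta\,(10/\sigma+2\ell^2)\le 11/\ell .$$

Summed over all stages, both quantities are less than $1/2$.

After the last stage, every fan has mass at least $1/2$, and every vertex lies on stems of at most 512 fans. We also have $\sum_j u_j(v)\le10$ and $f(v)\le\kappa_v+1/2$. Release mass until every fan has mass exactly $1/2$, and double the whole solution. Now $f(v)\le2\kappa_v+21$, and $f(v)\le2\kappa_v+1$ if $v$ lies on no stem.

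Build the network once more, with these integers as capacities at the vertices and without side constraints. Each fan forms one block of flow 1, and each path has capacity 1. All bounds are integral, so we can find an integral minimum-cost solution. It selects one path of each fan, and the selected paths add at most 512 to the load of any vertex. This proves Lemma 2. □

## 4 CONNECTING THE TERMINALS TO ROOTS

We now apply Lemma 2 to a rooted problem whose costs are given by a laminar family.

**Lemma 4.** Let $x$ be a circulation in a graph $G=(V,E)$, and let $\lambda_v\ge x(v)$ be positive integers. Let $K\subseteq V$ be a set of terminals, $R\subseteq V$ a set of roots, and $\mathcal F$ a laminar family with weights $y_L\ge0$. Assume that

- (a) $x(\delta^-(X))\ge1$ for every $X\subseteq V\setminus R$ that contains a terminal;
- (b) each $L\in\mathcal F$ satisfies $x(\delta^-(L))=1$ and contains a root $t_L$ such that $x(\delta^-(X))\ge1$ whenever $t_L\in X\subseteq L$.

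Then one can find in polynomial time an integral circulation $z$ such that

1. the component of every terminal contains a root;
2. $z(v)\le16\lambda_v+1086$ for all $v$, and $z(v)\le8\lambda_v+1$ for $v\in R$;
3. $\sum_{L\in\mathcal F}y_L\,z(\delta^-(L))\le8\sum_{L\in\mathcal F}y_L$.

In the proof, the cost of an edge is the total weight of the members of $\mathcal F$ that it enters. Thus $x$ costs $\sum_L y_L$.

### 4.1 Two Layers

We first arrange that cycles avoiding the roots are free, adapting a construction of [18, 19]. Number the members of $\mathcal F$ as $L_1,L_2,\dots$ in non-increasing order of size. The *level* of $v$ is the largest $i$ with $v\in L_i$, or 0 if there is none. An edge is *forward*, *backward* or *neutral* if it increases, decreases or preserves the level, respectively. Neutral edges have cost zero.

We claim that $x=x^0+x^1$ for flows such that $x^0$ vanishes on forward edges, $x^1$ vanishes on backward edges, and

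$$x^1(\delta^+(v))\ge x^1(\delta^-(v))\qquad\text{for all }v\notin R. \tag{3}$$

Put all forward edges into $x^1$. No forward edge enters level 0, so consider a level $i\ge1$. We must route the flow arriving there on forward edges to roots or to outgoing forward edges, using neutral edges with capacities $x$.

Write $x(X,Y)$ for the flow on the edges from $X$ to $Y$. For any set $X$ of non-roots of level $i$, assumption (b) gives

$$1\le x(\delta^-(L_i\setminus X))=1-x(V\setminus L_i,X)+x(X,L_i\setminus X).$$

Every forward edge entering $X$ starts outside $L_i$, and every edge from $X$ to $L_i\setminus X$ is neutral or forward. Hence the forward flow entering $X$ is at most the neutral and forward flow leaving it. By the max-flow min-cut theorem, the routing exists. Adding it to $x^1$ for every level proves the claim.

The graph $\widehat G$ has two copies $v^0,v^1$ of every non-root $v$. For a root, we set $v^0=v^1=v$. Each edge $(v,w)$ has a copy $(v^0,w^0)$ unless it is forward, and a copy $(v^1,w^1)$ unless it is backward. Copies inherit the cost of the edge. We also add an edge $(v^0,v^1)$ of cost zero for every non-root $v$.

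Place $x^i$ in layer $i$, and send the difference of the two sides of (3) along $(v^0,v^1)$. This gives a circulation $\hat x$ with the cost of $x$ and with load at most $\lambda_v$ at each copy of $v$.

A cycle of $\widehat G$ that avoids the roots stays in one layer. The level is monotone along it, and hence constant. Therefore,

$$\text{every cycle of }\widehat G\text{ that avoids the roots uses only neutral edges.} \tag{4}$$

### 4.2 A Decaying Collection of Fans

Let $G_0$ be the graph of neutral edges on $V\setminus R$. In this subsection, strong connectivity refers to $G_0$.

**Lemma 5.** Let $W$ be strongly connected, let $s\in W$, and let $\nu$ be non-negative weights on $W$. One can find a path $P$ in $W$ starting in $s$ with the following property. For every $H$ with $V(P)\subseteq H\subseteq W$, one can choose for each strong component $W'$ of $W\setminus H$ an *entry edge* from $W\setminus W'$ to $W'$ such that

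1. the entry edges arrange $H$ and the components in a tree rooted at $H$;
2. every component, together with its descendants in this tree, has weight at most $\nu(W)/2$.

Both steps take polynomial time.

*Proof.* Run a depth-first search in $W$ from $s$. The vertices whose subtrees weigh more than $\nu(W)/2$ form a path $P$ starting in $s$. If $\nu(W)=0$, let $P$ consist of $s$ alone.

Let $a(W')$ be the first vertex of $W'$ visited by the search. Since $W'$ is strongly connected, it lies in the search subtree of $a(W')$. Choose the search-tree edge into $a(W')$ as the entry edge. If its tail lies in another component $W''$, then $a(W'')$ is a proper ancestor of $a(W')$. This proves the first property.

It also shows that $W'$ and its descendants lie in the search subtree of $a(W')$. As $a(W')$ is not on $P$, the second property follows. □

We construct a hierarchy of strongly connected sets from the top down. Its maximal sets are the strong components of $G_0$. Each set $W$ has a *source* $s_W\in W$ and a *sink* $t_W\in W$, chosen arbitrarily for the maximal sets. We select a closed walk in $W$ through both, and call its vertex set the *hub* $H_W$. The children of $W$ are the strong components of $W\setminus H_W$. The hubs thus partition $V\setminus R$.

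Each child receives an entry edge from Lemma 5, whose head is the source of the child. It also receives an *exit edge* from Lemma 5 applied to the reversed graph, whose tail is the sink of the child.

In every hub, choose a spanning out-tree rooted at the source. These trees and the entry edges form an out-forest $T$, in which each $W$ induces a tree rooted at $s_W$. Symmetrically, we obtain an in-forest $T'$, in which each $W$ induces a tree rooted at $t_W$.

Each set $A$ of the hierarchy that contains a terminal will receive a distribution $\mu_A$ on the edges of $G$ leaving $A$. More precisely, $\mu_A$ uses copies of these edges in a single layer. For such an edge $e$, the *down-path* of $(A,e)$ is the path of $T$ from $s_A$ to the tail of $e$. The *up-path* is the path of $T'$ from that tail to $t_A$. Both have mass $\mu_A(e)$.

Suppose that a down-path of $A$ meets a set $W$ lying $d$ generations below $A$. We give it the *weight* $(3/2)^d\mu_A(e)$ in $W$. It meets $W$ in a subpath starting in $s_W$. The last vertex of this subpath is determined by $e$ and by the entry edges chosen before $W$ is processed. Symmetric definitions apply to up-paths. We maintain the following invariant:

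- (I3) the down-paths of the proper ancestors of $W$ have total weight at most 3 in $W$, and so do their up-paths.

In particular, the paths of either kind that come from proper ancestors and meet $W$ have total mass at most 2. We process $W$ in two steps.

*Choosing the distribution.* Suppose that $W$ contains a terminal. By (a), the copies of the edges leaving $W$ carry at least 4 units of $4\hat x$. The distributions of the proper ancestors use at most 2 of these units, by (I3). So one layer has at least one unused unit, from which we take $\mu_W$. This rule ensures that $\sum_A\mu_A\le4\hat x$ on every edge.

*Choosing the hub.* Consider all down-paths of $W$ and its ancestors that meet $W$. Place the weight of each on its last vertex in $W$. The total is at most 4. Lemma 5 gives a path $P$ starting in $s_W$. In the same way, the up-paths and the reversed graph give a path $P'$ ending in $t_W$.

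The closed walk defining $H_W$ consists of $P$, a path to the start of $P'$, the path $P'$, and a path $Q_W$ from $t_W$ to $s_W$, all within $W$. Its load is at most 4.

A down-path meets a child $W'$ only if its last vertex in $W$ lies in $W'$ or in a descendant of $W'$ in the tree of Lemma 5. These paths have weight at most 2 in $W$, and hence at most 3 in $W'$. The same argument applies to up-paths, so (I3) is preserved.

For each $A$ with a distribution, we form a fan in $\widehat G$. Its paths are the down-paths followed by their edges $e$, taken in the layer of $\mu_A$. The underlying out-forest consists of the two copies of $T$.

A vertex of $H_W$ lies only on down-paths of $W$ and its ancestors. By (I3), the ancestor $d$ generations above $W$ contributes mass at most $3(2/3)^d$, and $W$ itself contributes at most 1. Hence the collection of fans is decaying.

### 4.3 Completing the Proof of Lemma 4

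For each pair $(A,e)$, the down-path, the up-path and $Q_A$ form a closed walk of cost zero. Add it to $4\hat x$ with coefficient $\mu_A(e)$, in the layer of $\mu_A$. The resulting circulation $\varphi$ costs $4\sum_Ly_L$.

Since $\sum_A\mu_A\le4\hat x$, we can write $\varphi$ as the sum of the fans and a flow $f$. This flow consists of a part of $4\hat x$, the up-paths, and the paths $Q_A$. At a vertex of $H_W$, the up-paths have load at most $2+1$, and $Q_W$ adds at most 1. Thus $f$ has load at most $4\lambda_v+4$ at a copy of a non-root $v$, and at most $4\lambda_v$ at a root.

Apply Lemma 2, project the result to $G$, and add the closed walk of every hub once. Call the outcome $z$. It costs at most $8\sum_Ly_L$. Its load at a non-root is at most

$$2\,\bigl(2(4\lambda_v+4)+533\bigr)+4=16\lambda_v+1086 .$$

Roots lie on no stem and in no hub, so their load is at most $8\lambda_v+1$.

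Finally, suppose that a component $Z$ of $z$ contains a terminal but no root. By (4), all its edges are neutral, so it is strongly connected in $G_0$. Let $W$ be the smallest set of the hierarchy containing $Z$. Then $Z$ meets $H_W$, since otherwise it would lie in a child of $W$. Hence $Z$ contains all of $H_W$, including $s_W$.

But $W$ contains a terminal, so it has a fan, and $z$ contains a path from $s_W$ that leaves $W$. This contradicts $Z\subseteq W$. □

## 5 APPROXIMATING THE DIRECTED STEINER CYCLE PROBLEM

### 5.1 Arbitrary Costs with Repeated Visits

**Theorem 1.** For every instance of the bounded-degree asymmetric subset TSP for which $\mathrm{LP}(b)$ is feasible, one can find in polynomial time a closed walk that contains all terminals, costs at most $2300\cdot\mathrm{LP}(b)$, and visits each vertex $v$ at most $32b_v+2228$ times.

*Proof.* We first reduce to costs given by a laminar family, and then apply Lemma 4 recursively.

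*The dual solution.* Let $x$ be optimal for $\mathrm{LP}(2b)$. The dual has free variables $\pi_v$, variables $q_v\ge0$, and variables $y_S\ge0$ for the terminal cuts. Its constraints are

$$\sum_{S\text{ crossed by }e}y_S+\pi_w-\pi_v-q_v\le c(e)\qquad\text{for }e=(v,w).$$

Take an optimal dual solution. By Lemma 1, we may assume that the support $\mathcal L$ of $y$ is laminar. Put $Y=\sum_Sy_S$ and $Q=\sum_vb_vq_v$. Then $2Y-2Q=\mathrm{LP}(2b)\ge0$. The same solution is feasible for the dual of $\mathrm{LP}(b)$, so

$$Y\le2Y-Q\le\mathrm{LP}(b). \tag{5}$$

From now on, $G$ is the component of the support of $x$ that contains the terminals, and we restrict all sets to it. By complementary slackness, $x(\delta^-(S))=1$ for $S\in\mathcal L$, and the dual constraints are tight on the edges of $G$. Hence every circulation $z$ in $G$ satisfies

$$c(z)\le2\sum_{S\in\mathcal L}y_S\,z(\delta^-(S)). \tag{6}$$

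*Making the sets strongly connected.* For $S\in\mathcal L$, choose a terminal $t\in S$. Let $A$ be the set of vertices that can reach $t$ within $S$. Then $\delta^-(A)\subseteq\delta^-(S)$ and $x(\delta^-(A))\ge1$. Since $x$ is positive on all edges, we get $\delta^-(A)=\delta^-(S)$.

Let $C$ be the set of vertices reachable from $t$ within $A$. The same argument gives $\delta^+(C)=\delta^+(A)$. Thus $z(\delta^-(C))=z(\delta^-(S))$ for every circulation $z$ in $G$.

The set $C$ is the strong component of $t$ in $S$. We replace each $S$ by its set $C$, adding the weights of equal sets. The family remains laminar, and (5), (6) and the equalities $x(\delta^-(S))=1$ are preserved.

Call a path *nice* if its intersection with each member of $\mathcal L$ is empty or a subpath. Any two vertices of a set $S\in\mathcal L\cup\{V\}$ are joined by a nice path within $S$. To find one, start with any path within $S$. For each maximal member $M\subsetneq S$ in turn, replace the part between its first and last vertex in $M$ by a recursively constructed nice path within $M$.

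*The recursion.* A call receives a set $S\in\mathcal L\cup\{V\}$ and a non-empty *backbone* $B\subseteq S$. The first call has $S=V$ and $B=\{r\}$. Among the members of $\mathcal L$ properly contained in $S$, let $\mathcal F$ consist of those that meet $B$. Let $\mathcal M$ consist of the maximal ones among those that avoid $B$.

Contract each $M\in\mathcal M$ to a single terminal. If $S\ne V$, also contract $V\setminus S$ to a vertex $s^*$. All contracted vertices have load 1 in $x$, and we set $\lambda=1$ for them. For the other vertices, we set $\lambda_v=2b_v$.

In every minimal $L\in\mathcal F$, choose a terminal $t_L$ of the contracted graph. For any other member of $\mathcal F$, use the terminal chosen in one of its minimal subsets. The roots are these terminals, the vertices of $B$, and $s^*$ if present.

Assumptions (a) and (b) of Lemma 4 hold, because the sets $X$ occurring in them correspond to terminal cuts. Let $z'$ be the circulation given by the lemma. It has load at most 9 at $s^*$ and at most 1102 at each $M\in\mathcal M$. We modify it in three steps.

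1. For each minimal $L\in\mathcal F$, add two nice paths within $L$ that form a closed walk through $t_L$ and a vertex of $B\cap L$. These walks add at most 2 to any load and enter no member of $\mathcal F$.
2. Fix $o\in B$. Replace each used edge $(v,s^*)$ by a nice path from $v$ to $o$ within $S$. Replace each used edge $(s^*,v)$ by a nice path from $o$ to $v$ within $S$. This introduces at most 18 paths. Every terminal is now connected to $B$, and we discard the components that avoid $B$.
3. Traverse each component by a closed walk. Expand every visit to a contracted set $M$ into a nice path within $M$. We call this path, with its entering and leaving edges, a *pass* through $M$.

In the first two steps, nice paths are taken in their contracted form. Denote the resulting circulation in $G$ by $z_S$. Each $M\in\mathcal M$ has at least one and at most $1102+2+18=1122$ passes. We make a recursive call for $M$, whose backbone is the set of vertices of $M$ on these passes. There are at most $|\mathcal L|+1$ calls in total.

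*Analysis.* Let $z$ be the sum of all circulations $z_S$. Each component of $z_S$ with an edge meets the backbone of $S$. Except in the first call, this backbone lies on the circulation of the parent call. Every terminal is uncontracted in some call, and is connected to the backbone there. Hence $z$ is a single closed walk through all terminals.

Consider a call for $S\ne V$. The set $S$ avoids the backbone of its parent call, so the calls above the parent do not touch $S$. The parent touches $S$ only in its passes. Each pass visits a vertex of $S$ at most once, and enters a member $L\subseteq S$ of $\mathcal L$ at most once.

For a vertex $v$, consider the deepest call whose set contains it. Only this call and its parent contribute to the load of $v$. Therefore,

$$z(v)\le(32b_v+1086)+2+18+1122=32b_v+2228 .$$

If $L\in\mathcal L$ has its own call, then $z(\delta^-(L))\le1122$. Every other $L\in\mathcal L$ belongs to the family $\mathcal F$ of exactly one call. Deeper calls do not cross $L$, so

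$$z(\delta^-(L))\le1122+18+z'(\delta^-(L)),$$

where $z'$ is the circulation of that call. The third assertion of Lemma 4 now gives $\sum_Ly_L\,z(\delta^-(L))\le1148\,Y$. By (5) and (6), we conclude that $c(z)\le2296\cdot\mathrm{LP}(b)$. □

Taking $b\equiv1$ gives a counterpart to the inapproximability theorem of [17].

**Corollary 1.** For directed SCP with arbitrary non-negative costs and at least two terminals, one can find in polynomial time a closed walk through all terminals that visits each vertex at most 2260 times and costs at most 2300 times as much as an optimal Steiner cycle.

### 5.2 Approximation of Directed $\Delta_\beta$SCP

It remains to remove the repeated visits without creating long shortcuts. We use the transversal argument of [2].

**Lemma 6.** Suppose that a closed walk in a complete graph contains a set $K$ of at least two terminals and visits each vertex at most $D$ times. Then it can be shortcut in polynomial time to a Steiner cycle in which every edge replaces fewer than $3D$ edges of the walk.

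*Proof.* Divide the positions of the walk into consecutive groups of $D$, leaving fewer than $D$ positions over. Any $i$ groups contain at least $i$ different vertices. By Hall's theorem, we can select one position in each group so that the selected vertices are distinct.

For every terminal not yet selected, select one of its positions as well. Cyclically consecutive selected positions are less than $3D$ apart. The selected vertices, in the order of the walk, form the required cycle. □

**Theorem 2.** For every $\beta\ge1$, directed SCP with non-negative costs satisfying the $\beta$-relaxed triangle inequality, and with any number $k\ge2$ of terminals, is approximable with ratio $2300\,\beta^{13}$. The running time is polynomial in the input size, with an exponent independent of $\beta$ and $k$.

*Proof.* Set $c(v,v)=0$, so that the relaxed inequality holds for all triples of vertices. If a walk from $v$ to $w$ has at most $2^d$ edges, then $c(v,w)$ is at most $\beta^d$ times its cost. This follows by induction on $d$, splitting the walk in the middle.

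Apply Lemma 6 to the walk of Corollary 1. Every edge of the resulting cycle replaces fewer than $3\cdot2260<2^{13}$ edges. The replaced parts partition the walk, so the cost grows by a factor of at most $\beta^{13}$. □

The same shortcutting applies to the bottleneck objective, for which non-terminal vertices matter even when $\beta=1$.

**Corollary 2.** In a complete directed graph with the triangle inequality and at least two terminals, the problem of finding a Steiner cycle whose most expensive edge is as cheap as possible is approximable with ratio 6780.

*Proof.* Find the least edge cost $\tau$ such that the linear program with $b\equiv1$ is feasible on the edges of cost at most $\tau$. The optimum is at least $\tau$. Theorem 1 on these edges, followed by Lemma 6, gives a Steiner cycle whose edges cost at most $3\cdot2260\,\tau$. □

## 6 CONCLUSION

Table 1 shows the resulting picture for directed SCP with an unrestricted number of terminals. For general costs, the inapproximability depends on the limit of one visit per vertex, since a larger constant limit already allows a constant ratio. Under the relaxed triangle inequality, a simple cycle can be found within a ratio polynomial in $\beta$.

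| Cost function | Visits allowed per vertex | Ratio | Source |
|---|---|---|---|
| triangle inequality | 1 | $O(1)$ | [18] |
| $\beta$-relaxed triangle inequality | 1 | $2300\,\beta^{13}$ | Theorem 2 |
| general | 1 | no polynomial ratio unless $P=NP$ | [17] |
| general | 2260 | 2300 | Corollary 1 |

**Table 1.** Approximability of directed SCP. All ratios are measured against an optimal simple Steiner cycle.

Two questions remain. The first is the best exponent of $\beta$, which lies between 1 and 13 by [5] and Theorem 2, unless $P=NP$. In particular, we do not know whether a linear ratio is possible, as it is for undirected TSP. The second is the least number of visits for which Corollary 1 holds with some constant cost ratio. By Lemma 6, progress on the second question carries over to the first.
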